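# The Exact Dynamic Regret Rate of Non-Stationary Natural Actor-Critic

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how small the dynamic regret of Non-Stationary Natural Actor-Critic (NS-NAC) can be made in average-reward MDPs with variation budget $\Delta$ and horizon $T$. Jali et al. (2025) introduced the algorithm, gave a bound of order $\Delta^{1/6}T^{5/6}$, and conjectured that its distance from the minimax rate $\Delta^{1/3}T^{2/3}$ is due to slack in the analysis. We show that exactly half of this gap in the exponent belongs to the algorithm. Over MDPs with fixed size, mixing and distribution-mismatch constants, the best worst-case regret over all three step-sizes and the restart period is $\tilde\Theta(\Delta^{1/4}T^{3/4}+T^{2/3})$, for any sufficiently large fixed projection radius. The lower bound uses MDPs with at most eight states and two actions. The upper bound holds for the unmodified algorithm and needs no lower bound on state or action probabilities.

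## 1. Introduction

An agent in a changing environment has to revise its policy as quickly as the environment moves. An actor-critic agent must also keep its value estimates ahead of those revisions. Its step-sizes control both speeds, and it is not clear that one choice can serve both purposes.

Jali et al. (2025) brought this question to average-reward MDPs with a variation budget. Their algorithm, NS-NAC, combines a natural policy gradient actor, a tabular TD critic and periodic restarts. Their regret bound is $\tilde O(\Delta^{1/6}T^{5/6})$, while the known lower bound is $\Omega(\Delta^{1/3}T^{2/3})$. They conjecture that the analysis is responsible for the difference. We determine the true worst-case rate.

**Our Contributions.**

1. We prove that NS-NAC has worst-case regret $\tilde\Omega(\Delta^{1/4}T^{3/4}+T^{2/3})$ for every choice of step-sizes and restart period. Thus no reanalysis can give the minimax rate with constants depending only on the size of the MDP and the parameters of the ergodicity assumption.
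2. We prove a matching upper bound for a new tuning. It does not involve the TD eigenvalue $\lambda$ hidden in the earlier bound.

## 2. Related Work

**Non-Stationary RL.** The lower bound $\Delta^{1/3}T^{2/3}$ is due to Besbes et al. (2014) for bandits and Mao et al. (2021) for MDPs. Upper bounds for average reward include Ortner et al. (2020), Cheung et al. (2020) and Wei and Luo (2021). We know of no stronger lower bound for NS-NAC, and no improvement of its original upper bound.

**Actor-Critic Algorithms for Stationary RL.** Single-loop natural actor-critic is analyzed by Khodadadian et al. (2022) and Wang et al. (2024). Hamza and Chen (2026) obtain $\tilde O(\epsilon^{-2})$ sample complexity for an off-policy version, with constants depending on the smallest stationary probability. They also show that spectral exploration conditions fail near optimal tabular policies. Hu et al. (2022) and Li and Lan (2023) avoid such conditions by showing inductively that optimal actions keep enough probability. We use their idea in one step of Appendix B.1.

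**Negative Results for Policy Gradient.** Li et al. (2021) and Barua and Khodadadian (2026) prove iteration lower bounds with exact gradients. Mei et al. (2021) show that on-policy natural gradient with importance sampling can commit to a wrong action. Huo et al. (2022) and Allmeier and Gast (2024) establish the bias of constant-step stochastic approximation under Markovian noise. Early commitment and step-size bias are therefore known phenomena. Our lower bound turns both into regret for the coupled algorithm, and shows that they cannot be avoided while tracking the environment.

## 3. Problem Setting

**Notation.** We write $x=(s,a)$, $\mathbf 1_x$ for a coordinate vector, and $\ell=\log T$, where $T\ge3$. The symbols $\lesssim$, $O(\cdot)$, $c$ and $K$ stand for constants that depend only on the class parameters of Section 5.1 and on $B$ or $R$ as stated in the theorems.

### 3.1 Preliminaries: Stationary RL

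For an ergodic MDP $(P,r)$ and a policy $\pi$, let $d^\pi$ be the stationary state distribution and $J^\pi$ the average reward. Let $V^\pi,Q^\pi$ be the relative value functions and $A^\pi=Q^\pi-V^\pi$. If $(J^\star,V^\star)$ solves the optimality equation, the *gap* of an action is
$$g(s,a)=J^\star+V^\star(s)-r(s,a)-PV^\star(s,a)\ge0. \tag{1}$$

### 3.2 Non-Stationary RL

A non-stationary MDP $\mathcal M$ is a sequence $(P_t,r_t)_{t<T}$ on common finite sets $\mathcal S,\mathcal A$, with $|r_t|\le1$. Its variation is $\sum_{t<T-1}(\|r_{t+1}-r_t\|_\infty+\|P_{t+1}-P_t\|_\infty)$, where the matrix norm is the largest row $\ell_1$ norm. With $J_t^\star$ the optimal average reward of $(P_t,r_t)$,
$$\text{Dyn-Reg}(\mathcal M,T)=\mathbb E\sum_{t<T}\big(J_t^\star-r_t(x_t)\big).$$

## 4. Algorithm: NS-NAC

We recall Algorithm 1 of Jali et al. (2025). Time is cut into segments of length $H$, the last possibly shorter. Each segment starts with the uniform policy, $Q=0$, $\eta=0$, and a uniform state and action. At time $t$ the algorithm draws $s_{t+1}\sim P_t(\cdot|x_t)$ and $a_{t+1}\sim\pi_t(\cdot|s_{t+1})$, and sets
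$$\begin{aligned}
\delta_t&=r_t(x_t)-\eta_t+Q_t(x_{t+1})-Q_t(x_t),\\
\eta_{t+1}&=\eta_t+\gamma\,(r_t(x_t)-\eta_t),\\
Q_{t+1}&=\Pi_R\big[Q_t+\alpha\delta_t\mathbf 1_{x_t}\big],\\
\pi_{t+1}(a|s)&\propto\pi_t(a|s)\exp(\beta Q_t(s,a))\quad\text{for all }s,a.
\end{aligned}$$
Here $\Pi_R$ projects onto the Euclidean ball of radius $R$. We write $p_t=Q_t+\alpha\delta_t\mathbf 1_{x_t}-Q_{t+1}$ for the vector that it removes.

A *tuning* consists of $\alpha,\beta,\gamma\in(0,\frac12)$, $H\in\{1,\dots,T\}$ and $R\in[1,\infty]$. It may depend on $T$, $\Delta$ and the class parameters. We call it *$B$-bounded* if $\min\{R,\alpha/\gamma\}\le B$. This permits all step-sizes when the radius is a constant. It permits every radius, including no projection, when $\gamma=\alpha$ as in Jali et al.

## 5. Regret Analysis: NS-NAC

### 5.1 Assumptions

**Assumption 5.1 (Uniform Ergodicity).** We have $|\mathcal S||\mathcal A|\le n_0$. All stationary distributions are positive, and for all policies $\pi,\pi'$, times $t,t'$, states $s$ and $k\ge0$,
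$$d_{TV}\big((P_t^\pi)^k(s,\cdot),\,d^{\pi,P_t}\big)\le m\rho^k,\qquad d^{\pi,P_t}(s)\ge C\,d^{\pi',P_{t'}}(s).$$

For fixed $(n_0,m,\rho,C)$ with $\rho<1$ and $C>0$, let $\mathfrak M(\Delta)$ be the class of such MDPs with variation at most $\Delta\in[0,T]$. Jali et al. require the second inequality only for optimal $\pi'$. Our lower bound therefore also applies to their class. Our upper bound uses the form above.

### 5.2 Bounds on Regret

**Theorem 5.2 (Lower Bound).** There are absolute constants $m,\rho$ such that the following holds with $n_0=16$ and $C=1/3$. For every $B\ge1$ there is $c>0$ such that, for all $T$, $\Delta$ and $B$-bounded tunings,
$$\sup_{\mathcal M\in\mathfrak M(\Delta)}\text{Dyn-Reg}(\mathcal M,T)\ \ge\ c\,\frac{\Delta^{1/4}T^{3/4}+T^{2/3}}{\log^2T}.$$

**Theorem 5.3 (Upper Bound).** Fix any $(n_0,m,\rho,C)$ and a sufficiently large constant $R$. Put $\varepsilon=\max\{(\Delta/T)^{1/4},T^{-1/3}\}$, and choose $\alpha=\gamma=\varepsilon/3$, $\beta=\alpha^2$ and $H=\lceil\varepsilon^{-3}\rceil$. Then
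$$\sup_{\mathcal M\in\mathfrak M(\Delta)}\text{Dyn-Reg}(\mathcal M,T)\ \lesssim\ \big(\Delta^{1/4}T^{3/4}+T^{2/3}\big)\log T.$$

Section 6 outlines the proofs, and Appendices A and B give them in full.

**Gap to the Minimax Rate.** A standard optimistic method achieves $\tilde O(\Delta^{1/3}T^{2/3}+\sqrt T)$ on the same class (Appendix C). So for $\Delta\ge1$, optimally tuned NS-NAC loses a factor $(T/\Delta)^{1/12}$, up to logarithms, that other algorithms avoid.

**Scope.** One hard instance has a state whose stationary probability is comparable to the per-step regret it causes. Theorem 5.2 does not exclude bounds whose constants grow with the inverse of that probability, or with $1/\lambda$. The constant that we obtain in Theorem 5.3 is not polynomial in the class parameters, and we make no claim about the best dependence on $|\mathcal S|$ and $|\mathcal A|$.

## 6. Proof Sketch

**Lower Bound.** Let $\mathcal R$ be the worst-case regret per step. Up to logarithms, three instances give three constraints.

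| Instance | Failure | Bound |
|---|---|---|
| Oscillating rewards | The actor cannot follow the best action. | $\mathcal R\gtrsim\sqrt{\Delta/(\beta T)}$ |
| Rare state, delayed reward | The actor commits before the critic learns the reward. | $\mathcal R\gtrsim\beta/\alpha$ |
| Rewards correlated with delays | High estimates are held for longer than low ones. | $\mathcal R\gtrsim\alpha$ |

Multiplying the square of the first by the other two gives $\mathcal R^4\gtrsim\Delta/T$. The last two failures share a cause: the actor reads every critic entry at every step, while the critic refreshes only the visited entry.

The main difficulty is to show that these failures last for a whole segment, for every $\gamma$, while the policy also changes at all other states. Lemma A.4 supplies the required control along each trajectory.

**Upper Bound.** We bound signed sums of critic errors, which costs about $\alpha$ per step where a bound on their norms costs $\sqrt\alpha$. At a state of probability $d(s)$, the resulting error in the policy dynamics is magnified by $1/d(s)$, so optimal actions can die out. We show that a nearly optimal policy nevertheless stays nearly optimal. An induction from rare states to common states completes the proof.

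## 7. Conclusion

The worst-case exponent of $\Delta$ for NS-NAC improves from $1/6$ to $1/4$ and no further. Reaching $1/3$ with a bounded tuning requires a change to the algorithm. Our results leave open tunings in which both $R$ and $\alpha/\gamma$ diverge, and Theorem 5.3 under the one-sided mismatch condition of Jali et al.

## A. Regret Analysis: Lower Bound

Fix a $B$-bounded tuning and put $\mathcal R=T^{-1}\sup_{\mathfrak M(\Delta)}\text{Dyn-Reg}$. We count time from the start of a segment and, where convenient, let the segment run past its end.

**Proof of Theorem 5.2.** If $\beta>\alpha$, Proposition A.2 gives $\mathcal R\gtrsim1/\ell$, which suffices. Let $\beta\le\alpha$. Proposition A.3 when $\beta\le c_3\alpha^2/\ell^2$, and Proposition A.2 otherwise, give $\mathcal R\gtrsim\sqrt\beta/\ell^2$. Combine this with Proposition A.1 and the inequalities
$$\max\Big\{\sqrt\beta,\sqrt{\tfrac{\Delta}{\beta T}}\Big\}\ge\Big(\frac\Delta T\Big)^{1/4},\qquad\max\Big\{\sqrt\beta,\frac1{\beta T}\Big\}\ge T^{-1/3}.\qquad∎$$

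### A.1 Slow Actor

**Proposition A.1.** We have $\mathcal R\ge1/H$. If $\beta\le\alpha$, then $\mathcal R\gtrsim\min\{1,\sqrt{\Delta/(\beta T)}+1/(\beta T)\}$.

*Proof.* Take one state, actions $\pm1$, and $r_t(a)=\epsilon\zeta_ta$, where $\epsilon\le1$ and the sign $\zeta_t$ flips every $L$ steps of the global clock. The variation is at most $2\epsilon T/L$, and is zero if $L=T$. Every step has nonnegative regret, and the first step of a segment has expected regret $\epsilon$. Taking $L=T$ and $\epsilon=1$ proves the first claim.

Let $D_t=Q_t(+)-Q_t(-)$ and $f_t=r_t(a_t)-\eta_t$, so $|f_t|\le2\epsilon$. With $\chi_t\in(0,1]$ the factor applied by the projection,
$$D_{t+1}=\chi_t\big[(1-\alpha\mathbb 1\{a_{t+1}\ne a_t\})D_t+\alpha a_tf_t\big]. \tag{2}$$

We first check that $\beta|D_t|\lesssim1$. This is clear if $R\le B$. Otherwise $\beta/\gamma\le\alpha/\gamma\le B$. Unrolling (2) gives $D_t=\alpha\sum_{i<t}\omega_ia_if_i$, where $\omega_i\in[0,1]$ is nondecreasing in $i$. On the $j$th run of equal actions before the last run, $\omega_i\le(1-\alpha)^{j-1}$. Since $f_i=(\eta_{i+1}-\eta_i)/\gamma$, all interval sums of $f$ are at most $2\epsilon/\gamma$ in magnitude. Abel summation on each run gives $|D_t|\le(2\epsilon\alpha/\gamma)(1+1/\alpha)\le3/\gamma$, as required.

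Let $q_t=\min_a\pi_t(a)$. Given the past, $a_{t+1}\ne a_t$ has probability at least $q_t$. Hence (2) gives
$$\mathbb E|D_{t+1}|\le\mathbb E|D_t|-\alpha\,\mathbb E[q_t|D_t|]+2\alpha\epsilon,$$
and so $\sum_{t<n}\mathbb E[q_t|D_t|]\le2\epsilon n$. Also
$$|\pi_{t+1}(+)-\pi_t(+)|\le q_t(e^{\beta|D_t|}-1)\lesssim\beta q_t|D_t|.$$
On a segment of length $n$, the sequence $\mathbb Ea_t$ thus starts at zero and has total variation $O(\beta\epsilon n)$. Interval sums of $\zeta$ are at most $L$ in magnitude. By Abel summation, the regret of the segment is
$$\epsilon\sum_{t<n}(1-\zeta_t\mathbb Ea_t)\ge\epsilon n(1-KL\beta\epsilon).$$
Take $L=T$ and $\epsilon=c\min\{1,1/(\beta T)\}$. If $\Delta>0$, also take $\epsilon=c\min\{1,\sqrt{\Delta/(\beta T)}\}$ and $L=\lceil2\epsilon T/\Delta\rceil$. In both cases $\mathcal R\ge\epsilon/2$ for small $c$. ∎

The remaining instances are stationary. By (1), the regret of a segment differs from $\mathbb E\sum_tg(x_t)$ by $O(1)$. There are at most $2T/H$ segments and $\mathcal R\ge1/H$, so
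$$\mathbb E\sum_{t<n}g(x_t)\ge c\epsilon n-O(1)\ \text{ for all }n\le T\quad\Longrightarrow\quad\mathcal R\gtrsim\epsilon. \tag{3}$$

In both instances the actions are $\pm1$. They have identical effects except at one state $o$, where $+$ is the worse action. Put
$$D_t=Q_t(o,+)-Q_t(o,-),\qquad\theta_t=\log\frac{\pi_t(+|o)}{\pi_t(-|o)}.$$
Then $\theta_{t+1}=\theta_t+\beta D_t$. Neither instance has self-transitions, so Lemma A.4 applies.

### A.2 Slow Critic

**Proposition A.2.** $\mathcal R\gtrsim\min\{1,\beta/(\alpha\ell)\}$.

*Proof.* Dividing the rewards by 8 has the same effect on trajectories as replacing $(\beta,R)$ by $(\beta/8,8R)$. At the cost of a constant factor, we may thus assume $R\ge8$. Set
$$\kappa=4^{-12}/200,\qquad\epsilon=\min\Big\{\frac18,\frac{\kappa^3\beta}{22\alpha\ell}\Big\},\qquad N=1+\lfloor\kappa/\alpha\rfloor.$$

**Instance.** There are six states. The last column defines a function $\Phi$ used in the analysis.

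| From | Reward | To | $\Phi$ |
|---|---|---|---|
| $u$ | $\gamma-1$ | $v,v'$ with probability $\frac12-\epsilon$ each; $o,z$ with probability $\epsilon$ each | 1 |
| $v$ | $0$ | $v'$ | 0 |
| $v'$ | $1$ | $u$ | 0 |
| $o$, action $+$ | $1$ | $u$ | 0 |
| $o$, action $-$ | $\kappa$ | $z$ | 0 |
| $z$ | $1$ | $z'$ | 0 |
| $z'$ | $\gamma$ | $u$ | 1 |

Every state reaches $u$ within three steps. Cycles from $u$ of lengths 2 and 3 each have probability at least $3/8$. So from any state the chain is at $u$ after five steps with probability at least $(3/8)^2$, which gives absolute mixing constants.

If $\pi(-|o)=p$, a cycle has mean length $\frac52+2\epsilon p$ and mean reward $\gamma(1+\epsilon+\epsilon p)+\kappa\epsilon p$. Visit probabilities per cycle vary with $p$ by a factor at most 2, so $C=1/3$ is valid. Moreover $2J^\star\le\gamma+\kappa\epsilon$, so $g(o,+)=\kappa+\gamma-2J^\star\ge\kappa/2$.

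**Critic.** Condition on $s_0=v$. Let $b_t=\mathbb 1\{x_t=(o,-)\}$ and $n_t=\sum_{i<t}b_i$. The rewards satisfy
$$r(x_t)=\gamma\Phi(s_t)+\Phi(s_{t+1})-\Phi(s_t)+\kappa b_t.$$
Thus $\tilde\eta_t=\eta_t-\gamma\Phi(s_t)$ obeys $\tilde\eta_{t+1}=(1-\gamma)\tilde\eta_t+\gamma\kappa b_t$ with $\tilde\eta_0=0$. It follows that $0\le\tilde\eta_t\le\kappa$ and $\sum_{i<t}\tilde\eta_i\le\kappa n_t$.

Until a projection occurs, $h_t=Q_t+\Phi$ follows recursion (8) below with $f_t=\kappa b_t-\tilde\eta_t$ and $h_0=\Phi$. With $f\equiv0$, each step of (8) multiplies by a stochastic matrix. That solution stays in $[0,1]$, and by Lemma A.4(b) both its entries at $u$ stay at least $200\kappa$. The input $f$ changes each entry by at most $\alpha\kappa n_t$. Since $\alpha N\le1$, the following hold as long as $n_t\le N$:

- All entries of $h_t$ lie in $[-\kappa,1+\kappa]$. Hence $\|Q_t\|_2<8$ and no projection occurs.
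- Each update of $(o,+)$ has target $f_t+h_t(x_{t+1})\ge100\kappa$.

**Commitment.** Call a cycle *rare* if it visits $o$ or $z$. We can realize the process with i.i.d. Bernoulli$(1/4)$ variables $\xi_j$ such that the $j$th rare cycle plays $(o,+)$ whenever $\xi_j=1$ and the current $\theta$ is nonnegative. Let $G_j$ count the other cycles between rare cycles $j$ and $j+1$. The $G_j$ are i.i.d., independent of $\xi$, and satisfy $\mathbb P(G_j\ge\frac1{8\epsilon})\ge\frac12$. Consider the event
$$\sum_{i\le j}\xi_i\ge\frac j8\ \text{ for all }j\le N,\qquad\sum_{j\le N}jG_j\ge\frac{N^2}{32\epsilon}.$$
The first condition has probability at least an absolute constant, since a random walk with positive drift stays nonnegative forever with positive probability. The second has probability at least $1/2$, by comparison with the symmetric sum $\sum_jj\cdot\mathrm{Bernoulli}(1/2)$.

On this event we show by induction on $j\le N$ that $D\ge3\kappa\alpha j$ after the $j$th rare cycle. By the induction hypothesis, $\theta$ has been nonnegative so far. So $(o,+)$ has been played at least $j/8$ times, including in the first rare cycle, and
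$$Q(o,+)\ge100\kappa(1-e^{-\alpha j/8})\ge6\kappa\alpha j.$$
State $z$ has been visited at most $j-1$ times, so its entries have never exceeded $2\alpha(j-1)\le2\kappa$. The targets of $(o,-)$ have therefore been at most $3\kappa$. Hence $Q(o,-)\le3\kappa\alpha(j-1)\le3\kappa^2$, which completes the induction.

When rare cycle $N+1$ begins, we consequently have
$$\theta\ge3\kappa\alpha\beta\sum_{j\le N}jG_j\ge\frac{3\kappa^3\beta}{32\alpha\epsilon}\ge2\ell.$$
Until $(o,-)$ is played again, its entry is frozen below $100\kappa$, while all targets of $(o,+)$ are at least $100\kappa$. So $D\ge0$ and $\theta\ge2\ell$ persist. The chance of playing $(o,-)$ in the next $T$ steps is at most $Te^{-2\ell}\le1/2$.

With constant probability, then, $\theta_t\ge0$ for all $t\le T$. Finally, $u$ is visited at least once in every four steps, and
$$\mathbb P(x_{t+1}=(o,+))\ge\tfrac\epsilon2\,\mathbb P(s_t=u,\ \theta_t\ge0).$$
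Apply (3). ∎

### A.3 Fast Critic

**Proposition A.3.** There is $c_3>0$ such that $\beta\le c_3\alpha^2/\ell^2$ implies $\mathcal R\gtrsim\alpha/\ell$.

*Proof.* Choose small constants $c_0\gg c_1\gg c_2\gg c_3$ in this order. Hidden constants inside this proof do not depend on $c_1,c_2,c_3$, nor on $c_0$ until it is fixed in Step 1. Put $\kappa=c_2/\ell$ and $\epsilon=c_1\alpha\kappa$. Then $\beta/\alpha\le\epsilon$.

**Instance.** The states are $o,z_1,z_2,z_3$ and four states $y=(\sigma,\tau)\in\{\pm1\}^2$. From $o$,
$$P(y\,|\,o,a)=\tfrac14\big(1+\tfrac12a\sigma\tau\big).$$
State $y$ moves to $z(\tau)$, where $z(+1)=z_1$ and $z(-1)=z_2$. Then $z_1\to z_2\to z_3\to o$. The rewards are $r(o,a)=-\epsilon a$ and $r(y,\cdot)=\kappa\sigma$, and zero elsewhere.

Under either action, each of $\sigma$ and $\tau$ is a fair sign. Hence $g(o,+)=2\epsilon$, and cycles have length 4 or 5 with equal probability. From any state, the chain is at $z_3$ after 16 steps with probability at least $2^{-4}$. This gives absolute mixing constants. Since $P(y|o,a)\in[\frac18,\frac38]$, the value $C=1/3$ is valid.

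We work on an event of probability at least $1/2$ with two properties up to time $T$.

- Each of the finitely many bounded martingale difference sequences used below sums to $O(\sqrt{\ell|I|})$ over every interval $I$.
- No action at $z_3$ keeps probability at least $1/3$ for $K\ell$ consecutive steps without being played there.

Azuma's inequality and a union bound provide this event.

We may assume $R\le B$. If $R>B$, then $\alpha/\gamma\le B$ and we analyze the run with radius $B$. Step 1 shows that this run never projects on the event, so the two runs coincide there. In particular, $Q_t=O(1)$ and policies change by $O(\beta)$ per step.

**Step 1: Projection.** We claim that for every interval $I$,
$$\sum_{t\in I}\|p_t\|_2\lesssim1+\alpha\epsilon|I|. \tag{4}$$

Let $f_t=r(x_t)-\eta_t$, so $|f_t|\le2\kappa$. Cut time into windows of length $L=\lceil c_0/(\alpha\epsilon)\rceil$. The sequence $\eta$ is a convex combination of delayed copies of the reward sequence, padded with zeros. So every subinterval $I$ of a window satisfies
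$$\alpha\Big|\sum_If_t\Big|\lesssim\alpha\kappa\sqrt{\ell L}+\alpha\epsilon L\lesssim\sqrt{c_0c_2/c_1}+c_0\lesssim c_0. \tag{5}$$
If $\alpha/\gamma\le B$, the left side is at most $2B\kappa\le c_0$ for all intervals, because $f_t=(\eta_{t+1}-\eta_t)/\gamma$. In that case we use a single window.

We verify the hypothesis of Lemma A.4(c) inside a window. Fix a set $X$ of state-action pairs and an interval $I$ with $N_I$ crossings of $X$. Let $q_t=\sum_{a:(z_3,a)\in X}\pi_t(a|z_3)$. Cut $I$ greedily into maximal stretches on which either $q_t\le2/3$ throughout or $q_t\ge1/3$ throughout.

In each stretch but the last, $q_t$ traverses $[1/3,2/3]$. This takes $\Omega(1/\beta)$ steps and produces $\Omega(1/(\beta\ell))\ge1/\alpha$ crossings. So there are at most $1+\alpha N_I$ stretches.

On a stretch with $q_t\le2/3$, each stay in $X$ lasts $O(\ell)$ steps and contributes $O(\kappa\ell)$ to the sum of $f$. On a stretch with $q_t\ge1/3$, apply this to the complement of $X$ and use (5). Altogether,
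$$\Big|\sum_If_t\mathbb 1\{x_t\in X\}\Big|\lesssim\kappa\ell(1+N_I)+\frac{c_0}\alpha(1+\alpha N_I)\lesssim c_0\Big(N_I+\frac1\alpha\Big).$$

Let $h_t$ solve (8) with this input, starting from zero at the beginning of the window. By Lemma A.4(c), we can fix $c_0$ so that $\|h_t\|_2\le1/4$. When there is a single window, it follows that $Q_t=h_t$ and no projection occurs.

In general, $Q_t-h_t$ follows the input-free recursion apart from the subtraction of $p_t$. Let $E_t=\sum_xw_t(x)(Q_t-h_t)(x)^2$, with the weights $w_t\in[\frac12,1]$ of Lemma A.4. A nonzero $p_t$ is a positive multiple of $Q_{t+1}$, and then $\|Q_{t+1}\|_2=R\ge1$. Lemma A.4(a) gives
$$E_t\ge E_{t+1}+2\|p_t\|_2\big(\tfrac R2-\tfrac14\big)\ge E_{t+1}+\tfrac12\|p_t\|_2.$$
Each window thus contributes $O(1)$, which proves (4).

**Step 2: Averaged Bellman equations.** Start a cycle at each visit to $z_3$. From now on, a subscript $k$ denotes the value at the start of cycle $k$. Put $V_k(s)=\sum_a\pi_k(a|s)Q_k(s,a)$. Write $X_k\simeq Y_k$ if
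$$\Big|\sum_{k\in I}(X_k-Y_k)\Big|\lesssim\epsilon|I|+\ell/\epsilon$$
for every interval $I$ of cycles on which $|\theta_k|\le1$. The following are $\simeq0$:

- terms of size $O(\epsilon)$;
- the martingale differences above, each multiplied by $\mathbb 1\{|\theta_k|\le1\}$ to keep it bounded;
- $\alpha^{-1}\sum_{t\in\text{cycle }k}\|p_t\|_2$, by (4);
- $\alpha^{-1}\omega(\theta_k)(Q_{k+1}-Q_k)(x)$ for a fixed Lipschitz function $\omega$ on $[-1,1]$, by summation by parts and $\beta/\alpha\le\epsilon$.

By the last two items, $\omega(\theta_k)$ times the TD error at any given entry during cycle $k$ is $\simeq0$. Replace this error by its conditional expectation at the start of the cycle, and absorb the visit probability into $\omega$. For the pairs $(o,a)$ and the states $y,z_1$, that probability is Lipschitz in $\theta_k$ and bounded below on $[-1,1]$.

The entries read by these updates have changed since the start of the cycle only through projection, and the policy has changed by $O(\beta)$. Summing over the two actions at $y$ and at $z_1$, we obtain
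$$\begin{aligned}
Q_k(o,a)&\simeq-(1-\gamma)\eta_k+\textstyle\sum_yP(y|o,a)V_k(y),\\
V_k(y)&\simeq\kappa\sigma-(1-\gamma)^2\eta_k+V_k(z(\tau)),\\
V_k(z_1)&\simeq-\bar\eta_k+V_k(z_2).
\end{aligned} \tag{6}$$
Here $\bar\eta_k$ is the conditional mean of $\eta$ on reaching $z_1$, so $|\bar\eta_k|\le\kappa$. The relations also hold after multiplication by $\bar a_k=\tanh(\theta_k/2)$, the mean action at $o$. The first two give
$$D_k\simeq\sum_y\frac{\sigma\tau}4V_k(y)\simeq0. \tag{7}$$

**Step 3: Actor.** Let $a_k$ and $\delta_k$ be the action and TD error at $o$ in cycle $k$, and let $\tau_k$ be the value of $\tau$ in that cycle. Up to projection, the actor uses $D_k$ for two steps and $D_{k+1}=D_k+\alpha a_k\delta_k$ for $(5+\tau_k)/2$ steps. Therefore
$$\frac{\theta_{k+1}-\theta_k}\beta\simeq\frac92D_k+\frac{\tau_k}2D_k+\frac52(D_{k+1}-D_k)+\frac\alpha2\tau_ka_k\delta_k.$$
The first term is $\simeq0$ by (7), the second is a martingale difference, and the third telescopes.

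In the last term, $\tau_k$ is a fair sign given $a_k$. So only the next-state value in $\delta_k$ contributes to the conditional mean. By (6),
$$\tau_ka_k\delta_k\simeq\sum_y\Big(\frac{\bar a_k\tau}4+\frac\sigma8\Big)V_k(y)\simeq\frac{\kappa-\bar a_k\bar\eta_k}2.$$
The right side is at least $\kappa/4$ when $|\theta_k|\le1$. Over any interval $I$ of such cycles, $\theta$ therefore changes by at least
$$\beta\Big(\frac{\alpha\kappa}8-K\epsilon\Big)|I|-\frac{K\beta\ell}\epsilon\ge-\frac{Kc_3}{c_1c_2}\ge-\frac14.$$
Since $\theta$ starts at zero and moves by $O(\beta)$ per cycle, it cannot descend from $-1/4$ to $-3/4$. Hence $\pi_t(+|o)\ge1/4$ throughout. State $o$ is visited at least once in every five steps, so (3) gives $\mathcal R\gtrsim\epsilon$. ∎

### A.4 Technical Lemma

The next lemma is deterministic. Its proof compares the mass of a set with a curve, in the manner of Lovász and Simonovits (1990). Part (b) is related to lower bounds for products of balanced stochastic matrices (Touri and Nedić, 2014).

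**Lemma A.4.** Let $x_0,x_1,\dots$ lie in a set of size $n$, with $x_{t+1}\ne x_t$. Let $0<\alpha\le1/2$, $w_t=1-\alpha\mathbf 1_{x_t}$, and
$$h_{t+1}=h_t+\alpha\big(f_t+h_t(x_{t+1})-h_t(x_t)\big)\mathbf 1_{x_t}. \tag{8}$$
Call $t$ a *crossing* of a set $X$ if exactly one of $x_t,x_{t+1}$ lies in $X$.

(a) If $f\equiv0$, then $\sum_xw_t(x)h_t(x)^2$ is nonincreasing.

(b) If $f\equiv0$, $h_0\ge0$ and $h_0(x^\circ)=1$, then $h_t(x^\circ)\ge4^{-n}$ for all $t$.

(c) Suppose $h_0=0$, and $|\sum_If_t\mathbb 1\{x_t\in X\}|\le F(N_I+1/\alpha)$ for every set $X$ and interval $I$, where $N_I$ counts the crossings of $X$ in $I$. Then $\|h_t\|_\infty\le10nF$.

*Proof.* Part (a) is Jensen's inequality for the updated entry.

Put $m_t(X)=\sum_Xw_th_t$ and $w_t(X)=\sum_Xw_t$. Obtain $X'$ from $X$ by giving $x_{t+1}$ the same membership as $x_t$. Direct substitution gives
$$\begin{aligned}
m_{t+1}(X)&=(1-\alpha)m_t(X)+\alpha m_t(X')+\alpha f_t\mathbb 1\{x_t\in X\},\\
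w_{t+1}(X)&=(1-\alpha)w_t(X)+\alpha w_t(X').
\end{aligned}$$
At a crossing $w_t(X')=w_t(X)\pm1$. Otherwise $X'=X$.

For (b), we show by induction that $m_t(X)\ge\frac12\,4^{w_t(X)-n}$ for all $X\ni x^\circ$. This holds at $t=0$. If $x^\circ\in X'$, the step follows from convexity. Otherwise $w_{t+1}(X)=w_t(X)-\alpha$ and
$$m_{t+1}(X)\ge(1-\alpha)m_t(X)\ge4^{-\alpha}m_t(X).$$
Now take $X=\{x^\circ\}$.

For (c), set $Y_0(X)=0$ and
$$Y_{t+1}(X)=\big(Y_t(X)+f_t\mathbb 1\{x_t\in X\}-F\,\mathbb 1\{X'\ne X\}\big)^+.$$
The hypothesis gives $0\le Y_t(X)\le F/\alpha$. With $\varphi(p)=4Fp(n-p)$, we show by induction that
$$m_t(X)\le\varphi(w_t(X))+\alpha Y_t(X).$$
The step is immediate if $X'=X$. At a crossing,
$$(1-\alpha)\varphi(w_t(X))+\alpha\varphi(w_t(X'))=\varphi(w_{t+1}(X))-4F\alpha(1-\alpha).$$
Since $4(1-\alpha)\ge2$ and $\alpha^2Y_t(X')\le\alpha F$, we get
$$m_{t+1}(X)\le\varphi(w_{t+1}(X))+\alpha\big(Y_t(X)+f_t\mathbb 1\{x_t\in X\}-F\big),$$
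which completes the step. Singletons give $h_t(x)\le2(4nF+F)\le10nF$. Apply the same argument to $-h$. ∎

## B. Regret Analysis: Upper Bound

Fix a segment with variation $\Delta'$ and first environment $(P,r)$. All values, gaps and stationary distributions below refer to $(P,r)$. Fix an action $a^\star(s)$ of zero gap at each state, and let $d$ be the stationary distribution of this policy. Put
$$\nu=\alpha\ell+\Delta',\qquad\Xi(I)=\ell/\alpha+\nu|I|,\qquad k(s,s')=\min\{1,d(s')/d(s)\},$$
$$g^\pi(s)=\sum_a\pi(a|s)g(s,a),\qquad A^\pi_\star(s)=A^\pi(s,a^\star(s)),$$
$$\Psi_M(\pi)=\max_{s,a}\ \min\{d(s),M\}\,\pi(a|s)\,g(s,a).$$
Since $\beta=\alpha^2$, we have $\beta\,\Xi(I)\le\nu(1+\beta|I|)$.

Let $\mathsf P_t$ be the state-action kernel of $\pi_t$ in $(P,r)$, and $\mu_t$ its stationary distribution. We work on the event that Lemma B.7 holds in each of its $O(1)$ applications. Its complement contributes $O(1)$ to the expected regret.

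**Proof of Theorem 5.3.** We show that the regret of the segment is $O(1/\beta+\nu H)$. We may assume $\nu<1$. Since $r_t+P_tV^\star-V^\star\le J^\star+O(\Delta')$, we have $J_t^\star\le J^\star+O(\Delta')$. Lemma B.7 gives $\sum_t(J^{\pi_t}-r_t(x_t))\lesssim\ell/\alpha+\nu H$, and $\ell/\alpha\le1/\beta$. Proposition B.1 bounds the remaining term. Summing over segments gives
$$\text{Dyn-Reg}\lesssim\frac T{\beta H}+\alpha\ell T+\Delta H\lesssim\varepsilon T\ell.\qquad∎$$

### B.1 Actor

**Proposition B.1.** If $\nu<1$, then $\sum_t(J^\star-J^{\pi_t})\lesssim1/\beta+\nu H$.

*Proof.* Let $M_0=\nu$, and let $M_1<M_2<\cdots$ be the values of $d(s)$ exceeding $\nu$. We show by induction on $j$ that there are constants $K_j\ge1$ such that, for all $n$ up to the length of the segment,
$$\beta\sum_{t<n}\Psi_{M_j}(\pi_t)\le K_j(M_j+\nu\beta n). \tag{9}$$
For the last $j$ we have $J^\star-J^\pi=\sum_sd^\pi(s)g^\pi(s)\lesssim\Psi_{M_j}(\pi)$, so (9) proves the proposition. The case $j=0$ holds because $g$ is bounded.

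Write $M=M_j$ and $M'=M_{j-1}$. Let $L\ge K_{j-1}$ be a constant chosen below. If $M\le LM'$, then (9) follows from $\Psi_M\le L\Psi_{M'}$. Suppose $M>LM'$, and put $n^\ast=\lceil M/(L\nu\beta)\rceil$. For $n\le n^\ast$,
$$\nu(1+\beta n)\le3M/L,\qquad\beta\sum_{t<n}\Psi_{M'}(\pi_t)\le3M. \tag{10}$$

Call $s$ *heavy* if $d(s)\ge M$. Every other state is *light* and has $d(s)\le M'$. For heavy $s$ and light $s'$, inequality (15) gives
$$k(s,s')\big(g^\pi(s')+|A^\pi_\star(s')|\big)\lesssim\Psi_{M'}(\pi)/M.$$
By (10), $\beta$ times the sum of this expression over $t<n$ is $O(1)$. This constant does not depend on $L$ or $K_{j-1}$.

Suppose that $\pi_t(a^\star(s)|s)\ge p$ for all heavy $s$ and all $t<n$, where $n\le n^\ast$. If $L\ge K/p$, then (12) and (10) give, for heavy $s$,
$$\Big|\log\big(|\mathcal A|\,\pi_n(a^\star(s)|s)\big)-\beta\sum_{t<n}A^{\pi_t}_\star(s)\Big|\le1.$$
Thus $\beta\sum_{t<n}A_\star^{\pi_t}(s)\le1+\log|\mathcal A|$. Summing (14) over time, and using the bound for light states, gives $\beta\sum_{t<n}g^{\pi_t}(s)\lesssim1$ at heavy states. Summing (13) then gives $\beta\sum_{t<n}A_\star^{\pi_t}(s)\ge-K'$ there.

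The constant $K'$ does not depend on $p$ or $L$. Choose $p=e^{-K'-1}/|\mathcal A|$, and then $L$. The last display yields $\pi_n(a^\star(s)|s)\ge p$. By induction on $n$, all these bounds hold up to $n^\ast$.

Since $\Psi_M\le\Psi_{M'}+M\sum_{s\text{ heavy}}g^\pi(s)$, we obtain $\beta\sum_{t<n}\Psi_M(\pi_t)\lesssim M$ for $n\le n^\ast$. If the segment is longer, some $t_0<n^\ast$ has $\Psi_M(\pi_{t_0})\lesssim L\nu$. Lemma B.4 preserves this bound, up to a constant, for the rest of the segment. This proves (9). ∎

### B.2 Critic

The next proof inverts the mean dynamics and sums by parts, as in Polyak and Juditsky (1992). Using the time-reversed chain avoids any dependence on $\min_x\mu_t(x)$.

**Proposition B.2.** For every $(s,a)$ and $I=[t_1,t_2)$,
$$\Big|\pi_{t_2}(a|s)-\pi_{t_1}(a|s)-\beta\sum_I\pi_t(a|s)A^{\pi_t}(s,a)\Big|\lesssim\frac{\nu(1+\beta|I|)}{d(s)}. \tag{11}$$
If $\pi_t(a|s)\ge p$ on $I$, then also
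$$\Big|\log\frac{\pi_{t_2}(a|s)}{\pi_{t_1}(a|s)}-\beta\sum_IA^{\pi_t}(s,a)\Big|\lesssim\frac{\nu(1+\beta|I|)}{p\,d(s)}. \tag{12}$$

*Proof.* Let $e_t=Q_t-Q^{\pi_t}$ and $\hat A_t(s,a)=Q_t(s,a)-\sum_b\pi_t(b|s)Q_t(s,b)$. Define
$$u_t(s',b)=\mathbb 1\{s'=s\}\frac{d(s)}{d^{\pi_t}(s)}\big(\mathbb 1\{b=a\}-\pi_t(a|s)\big).$$
Then $\mu_t^\top u_t=0$ and
$$\langle u_t,e_t\rangle_{\mu_t}=d(s)\,\pi_t(a|s)\,(\hat A_t-A^{\pi_t})(s,a).$$
With the notation of Lemma B.6, put $v_t=\check Z_tu_t$. This vector is bounded and changes by $O(\beta)$ per step. It satisfies $\mu_t^\top v_t=0$ and $(\mathrm{Id}-\check{\mathsf P}_t)v_t=u_t$. The stationary mean of $v_t(x)(r(x)-\eta_t+Q_t(x')-Q_t(x))$ is therefore
$$\big\langle v_t,\,J^{\pi_t}-\eta_t+(\mathsf P_t-\mathrm{Id})e_t\big\rangle_{\mu_t}=-\langle u_t,e_t\rangle_{\mu_t}.$$

On the other hand, summation by parts and Proposition B.3 give
$$\sum_Iv_t(x_t)\delta_t=\frac1\alpha\sum_Iv_t^\top(Q_{t+1}-Q_t+p_t)=O(\Xi(I)).$$
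By Lemma B.7, the errors $\xi_t=\beta\pi_t(a|s)(\hat A_t-A^{\pi_t})(s,a)$ thus satisfy
$$\Big|\sum_I\xi_t\Big|\lesssim\nu(1+\beta|I|)/d(s)$$
on every interval. Since $\pi_{t+1}-\pi_t=\beta\pi_t\hat A_t+O(\beta^2)$ and $\beta\le\nu$, this proves (11).

For (12), use $\log(\pi_{t+1}/\pi_t)=\beta\hat A_t+O(\beta^2)$. Cut $I$ into at most $1+\beta|I|$ blocks of length at most $\lceil1/\beta\rceil$. On each block, $1/\pi_t(a|s)$ has size and total variation $O(1/p)$. Abel summation bounds the sum of $\xi_t/\pi_t(a|s)$ over the block by $O(\nu/(p\,d(s)))$. ∎

### B.3 Average Reward Estimation and Projection

**Proposition B.3.** Let $\phi_t=\eta_t-J^{\pi_t}$. On every interval, $\sum_I\phi_t^2\lesssim\Xi(I)$ and $\sum_I\|p_t\|_2\lesssim\alpha\,\Xi(I)$.

*Proof.* We have $\phi_{t+1}=\phi_t+\alpha(r_t(x_t)-\eta_t)+O(\beta)$, and so
$$\phi_{t+1}^2=\phi_t^2+2\alpha\phi_t(r_t(x_t)-\eta_t)+O(\alpha^2).$$
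The stationary mean of $\phi_t(r(x)-\eta_t)$ is $-\phi_t^2$. Summing and applying Lemma B.7 proves the first claim.

Put $y_t=Q_t-Q^{\pi_t}-\phi_t\mu_t$. Take $R$ large enough that $\|Q^{\pi_t}+\phi_t\mu_t\|_2\le R/2$ always. Then $p_t^\top y_{t+1}\ge R\|p_t\|_2/2$, and expanding $\|y_{t+1}+p_t\|_2^2$ gives
$$\|y_{t+1}\|_2^2+R\|p_t\|_2\le\|y_t\|_2^2+2\alpha\big[y_t(x_t)\delta_t-(\mu_t^\top y_t)(r_t(x_t)-\eta_t)\big]+O(\alpha^2).$$
Let $(x,x')$ be a stationary transition of $\mathsf P_t$, and put $\nabla=y_t(x')-y_t(x)$. Up to $O(\Delta')$, the stationary mean of the bracket is
$$\big\langle y_t,(\mathsf P_t-\mathrm{Id})(y_t+\phi_t\mu_t)\big\rangle_{\mu_t}=-\tfrac12\mathbb E\nabla^2-\phi_t\,\mathbb E[\nabla\,\mu_t(x')]\le\tfrac12\phi_t^2.$$
Sum over $I$, and apply Lemma B.7 and the first claim. ∎

### B.4 Technical Lemmas

**Lemma B.4.** If $\Psi_M(\pi_{t_0})\le\psi_0$ with $\psi_0\ge\nu$, then $\Psi_M(\pi_t)\lesssim\psi_0$ for all later $t$ in the segment.

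*Proof.* Write $\tilde d=\min\{d,M\}$, and let $\Lambda$ be a large constant. By pigeonhole, there is $\psi\in[\Lambda\psi_0,\Lambda^{n_0+1}\psi_0]$ such that no value $\tilde d(s)g(s,a)$ lies in $(\psi,\Lambda\psi]$.

Suppose that after $t_0$, $\Psi_M$ first exceeds $\psi$ at time $t_2$, at the pair $(s,a)$. Then $\tilde d(s)g(s,a)>\Lambda\psi$. Let $y_t=\tilde d(s)\pi_t(a|s)g(s,a)$, and let $t_1\in[t_0,t_2)$ be the last time with $y_t\le\psi/2$.

Probabilities change by a bounded factor per step, so $y_t\ge c\psi$ on $I=[t_1,t_2)$. For large $\Lambda$, (15) gives $A^{\pi_t}(s,a)\le-g(s,a)/2$ on $I$. By (11) and $\psi\ge\Lambda\nu$,
$$d(s)\big(\pi_{t_2}(a|s)-\pi_{t_1}(a|s)\big)\le-\tfrac12c\psi\beta|I|+K\nu(1+\beta|I|)\le K\nu.$$
The left side is at least $\psi/(2\max g)$. This is a contradiction for large $\Lambda$. ∎

**Lemma B.5.** There is a matrix $\Gamma$, independent of $\pi$, with $0\le\Gamma\lesssim k$, such that
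$$|A^\pi(s,a)+g(s,a)|\lesssim\sum_{s'}k(s,s')g^\pi(s'), \tag{13}$$
$$g^\pi(s)\le\sum_{s'}\Gamma(s,s')A_\star^\pi(s'), \tag{14}$$
$$\min\{d(s),M\}\,|A^\pi(s,a)+g(s,a)|\lesssim\Psi_M(\pi). \tag{15}$$

*Proof.* Let $s^\circ$ maximize $d$. Let $N^\pi(s,s')$ be the expected number of visits to $s'$ from $s$ before hitting $s^\circ$. Mixing and $d^\pi(s^\circ)\ge C/|\mathcal S|$ give $N^\pi\lesssim1$.

For $s,s'\ne s^\circ$, let $q_s$ be the probability that an excursion from $s^\circ$ visits $s$. The excursion formula for stationary distributions gives $d^\pi(s')/d^\pi(s^\circ)\ge q_sN^\pi(s,s')$, with equality when $s'=s$. Dividing these relations and using Assumption 5.1 gives $N^\pi\lesssim k$.

Stationarity under a policy that plays $a$ at $s$ similarly gives $P(s'|s,a)\lesssim k(s,s')$. We also have $d(s')\le k(s,s')$ and $k(s,s')k(s',s'')\le k(s,s'')$.

Let $G=J^\star-J^\pi$ and $W=V^\star-V^\pi$, normalized by $W(s^\circ)=0$. The Bellman equations give
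$$A^\pi(s,a)+g(s,a)=G+W(s)-PW(s,a).$$
Average this over $\pi$, and separately evaluate it at $a^\star$. With $N^\star$ the visit matrix of $a^\star$, we get
$$G=(d^\pi)^\top g^\pi=d^\top A_\star^\pi,\qquad W=N^\pi(g^\pi-G\mathbf 1)=N^\star(A_\star^\pi-G\mathbf 1).$$
The expressions involving $g^\pi$ prove (13).

For $s\ne s^\circ$, we have $g^\pi(s)\le(N^\pi g^\pi)(s)\le(N^\star A_\star^\pi)(s)+KG$. Also $g^\pi(s^\circ)\le KG$. This proves (14) with $\Gamma=N^\star+K\mathbf 1d^\top$.

Finally, (15) follows from (13) and $\min\{d(s),M\}\,k(s,s')\le\min\{d(s'),M\}$. ∎

**Lemma B.6.** Let $\check{\mathsf P}_t$ be the time reversal of $\mathsf P_t$. Let $Z_t=\sum_{i\ge0}(\mathsf P_t^i-\mathbf 1\mu_t^\top)$, and define $\check Z_t$ in the same way from $\check{\mathsf P}_t$. Entries of $\mu_t$ change by factors $e^{O(\beta)}$ per step. The quantities $Z_t,\check Z_t,Q^{\pi_t},J^{\pi_t}$ are $O(1)$ and change by $O(\beta)$ per step.

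*Proof.* Mixing bounds $Z_t$, and $\check Z_t$ has the same diagonal. For any finite ergodic chain, $Z(y,y)\ge0$ and $Z(y,y)-Z(x,y)=\mu(y)\,\mathbb E_x[\text{hitting time of }y]\ge0$ (Aldous and Fill, 2002, Chapter 2). Since the rows of $\check Z_t$ sum to zero, $\|\check Z_t\|_\infty\le2\operatorname{tr}Z_t\lesssim1$.

Entries of $\pi_t$ and $\mathsf P_t$ change by factors $e^{O(\beta)}$. By the Markov chain tree theorem, each entry of $\mu_t$ is a ratio of polynomials in these entries, with nonnegative coefficients and degree less than $n_0$. So the entries of $\mu_t$ and $\check{\mathsf P}_t$ also change by factors $e^{O(\beta)}$. Apply the resolvent identity to $Z+\mathbf 1\mu^\top=(\mathrm{Id}-\mathsf P+\mathbf 1\mu^\top)^{-1}$ for both chains, and use $Q^{\pi_t}=Z_tr$ and $J^{\pi_t}=\mu_t^\top r$. ∎

The last lemma is the Poisson equation argument of Benveniste et al. (1990).

**Lemma B.7.** Let $F_t(x,x')$ be functions determined by $x_0,\dots,x_t$, with $\|F_t\|_\infty\lesssim1$ and $\|F_{t+1}-F_t\|_\infty\lesssim\alpha$. Let $\bar F_t$ be the mean of $F_t$ over a stationary transition of $\mathsf P_t$. With probability at least $1-1/T$, every interval satisfies
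$$\Big|\sum_I\big(F_t(x_t,x_{t+1})-\bar F_t\big)\Big|\lesssim\Xi(I).$$

*Proof.* Put $f_t(x)=\sum_{x'}\mathsf P_t(x,x')F_t(x,x')$ and $v_t=Z_tf_t$, so that $f_t-\bar F_t=v_t-\mathsf P_tv_t$. The summand equals
$$\big[F_t(x_t,x_{t+1})+v_t(x_{t+1})-f_t(x_t)-\mathsf P_tv_t(x_t)\big]+v_t(x_t)-v_t(x_{t+1}).$$
The bracket is bounded and has conditional mean $O(\Delta')$. The last two terms telescope up to $O(\alpha)$ per step. Azuma's inequality and a union bound over intervals give $O(1+(\alpha+\Delta')|I|+\sqrt{\ell|I|})$. Finally, $\sqrt{\ell|I|}\le\ell/\alpha+\alpha|I|$. ∎

## C. A Model-Based Benchmark

The class $\mathfrak M(\Delta)$ has unbounded diameter, so diameter-dependent guarantees do not apply to it. For completeness we check that the usual rate remains attainable. The argument is standard: it combines span-constrained optimism (Bartlett and Tewari, 2009; Wei et al., 2021) with restarts.

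Discard all data every $H$ steps. Within a segment, keep visit counts $n(x)$, empirical estimates $\hat r,\hat P$, and the bonus $b(x)=K'\sqrt{\ell/\max\{1,n(x)\}}$. At the start, and whenever a count reaches a power of two, maximize $J$ subject to
$$\|V\|_\infty\le K,\qquad J+V(s)\le\max_a(\hat r+\hat PV+b)(s,a)\quad\text{for all }s,$$
and play the maximizing actions. Here $K$ bounds all $\|V_t^\star\|_\infty$.

Let $\Delta'$ be the variation in the segment. By Azuma's inequality, with probability at least $1-1/T$,
$$|\hat r+\hat PV-r_t-P_tV|\le b+O(\Delta')$$
for all such $V$ and all $t$ in the segment. Hence $(J_t^\star-O(\Delta'),V_t^\star)$ is feasible, and the computed $V$ satisfies
$$J_t^\star-r_t(x_t)\le P_tV(x_t)-V(s_t)+2b(x_t)+O(\Delta').$$
There are $O(\ell)$ recomputations, and $\sum_tb(x_t)\lesssim\sqrt{\ell H}$. The expected regret of the segment is therefore $O(\ell+\sqrt{\ell H}+\Delta'H)$. Taking $H=\min\{T,\lceil(T/\Delta)^{2/3}\rceil\}$ gives total regret $\tilde O(\Delta^{1/3}T^{2/3}+\sqrt T)$.
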